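\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\TS}{\mathtt{TS}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Learning of Neural Networks in High Dimension:\\ A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning of sign networks on the unit ball of $\R^d$, where each first-layer neuron has margin $\gamma$ on each instance and $d\ge 1/\gamma^2$. In this regime, the results of Daniely, Mehalel and Mossel place the optimal mistake bound between $d$ and roughly $(1.5/\gamma)^d$, which is the scale of the packing number of the ball.

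We prove that for one hidden layer of unlimited width, with unrestricted output weights, the optimal mistake bound is $\Theta(1/\gamma)^{d/2}$. This is the square root of the packing number, up to a constant factor in the margin. The reason is a structure theorem that applies to the first layer of a network of any depth: every sign matrix realized with margin $\gamma$ in dimension $d$ splits into $O(1/\gamma)^{d/2}$ monochromatic rectangles. In particular, every first layer can be pruned to $O(1/\gamma)^{d/2}$ neurons, and this is optimal.

The exponent $d/2$ is also sharp for two families of networks of arbitrary depth:
\begin{enumerate}
\item networks with at most $2^{O(d)}$ neurons above an arbitrary first layer;
\item networks of arbitrary size in which each instance activates at most $2^{O(\gamma^2d)}$ first-layer neurons.
\end{enumerate}
We do not determine the exponent for networks outside both families.
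\end{abstract}

\section{Introduction}

We work in the model of Daniely, Mehalel and Mossel \cite{DMM25}. An unknown feedforward network with sign activations labels points of the unit ball $B\subset\R^d$ by $\pm1$. In each round, the learner receives an instance $x_t\in B$, predicts its label, and is then told the correct label. The only quantitative promise is a \emph{first-layer margin}: every instance is at distance at least $\gamma$ from the hyperplane of every neuron in the first hidden layer.

It is shown in \cite{DMM25} that the optimal number of mistakes is, up to lower-order factors, the totally separable packing number $\TS(d,\gamma)$. This is the largest number of regions that the instances can occupy in the arrangement of first-layer hyperplanes. Estimating it in high dimension is left there as a problem. For $d\ge1/\gamma^2$, the bounds of \cite{DMM25} read
\begin{equation}\label{eq:old}
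d\le\TS(d,\gamma)\le(1.5/\gamma)^d .
\end{equation}

The upper bound in \eqref{eq:old} uses only that instances in different regions are $2\gamma$ apart. A nearest-neighbor rule achieves the same bound on any data whose classes are separated by that distance, whether or not a network produced the labels. The margin assumption says much more, since every hyperplane must avoid \emph{all} instances. We ask how much this is worth to a learner. For the families studied here, it halves the exponent.

\subsection{Main results}

Throughout the paper we assume
\[
0<\gamma\le 1/2\qquad\text{and}\qquad d\ge1/\gamma^2 .
\]
The letters $C,c$ denote positive universal constants, whose values may change between occurrences. We write
\[
A(d,\gamma)=\bigl(4\gamma(1-\gamma)\bigr)^{-(d-1)/2}.
\]
This quantity is at least $(c/\gamma)^{d/2}$, and it is exponential in $d$ for every fixed $\gamma<1/2$.

\subsubsection{One hidden layer}

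\begin{theorem}\label{thm:shallow}
The optimal mistake bound $M$ for networks with one hidden layer of unlimited width and first-layer margin $\gamma$ satisfies
\[
A(d,\gamma)\le M\le (C/\gamma)^{d/2}.
\]
\end{theorem}

Thus $\log M=\frac d2\log\frac1\gamma+O(d)$. No margin or weight bound is imposed on the output neuron. The lower bound comes from a shattered spherical code, so the same order governs the number of points that such networks can label arbitrarily. We prove Theorem~\ref{thm:shallow} in Section~\ref{sec:mistakes}.

\subsubsection{Structure of the first layer, and pruning}

The upper bound follows from our main geometric result. A \emph{rectangle} in a matrix is the product of a set of rows and a set of columns. It is \emph{monochromatic} if all its entries are equal.

\begin{theorem}\label{thm:structure}
Let $X\subset B$ be finite, and let $W$ be a finite set of first-layer neurons with margin $\gamma$ on $X$. Then the matrix $(\sign\, w(x))_{x\in X,\,w\in W}$ can be partitioned into at most $(C/\gamma)^{d/2}$ monochromatic rectangles. In particular, its rank is at most $(C/\gamma)^{d/2}$.
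\end{theorem}

We prove Theorem~\ref{thm:structure} in Section~\ref{sec:structure}. A key step in \cite{DMM25} is that $\TS(d,\gamma)$ first-layer neurons suffice to determine all labels. Theorem~\ref{thm:structure} gives the correct number of neurons, for every depth and width.

\begin{corollary}\label{cor:pruning}
Consider any network with first-layer margin $\gamma$ on a sequence $S$. One can delete all but $(C/\gamma)^{d/2}$ first-layer neurons, and adjust the weights leaving that layer, without changing the output of any later neuron on $S$.

Conversely, there are a network and a sequence with margin $\gamma$ for which the first layer has at least $A(d,\gamma)$ neurons and none can be deleted, however the later layers are changed.
\end{corollary}

\subsubsection{Deep networks}

Call a neuron \emph{upper} if it is not in the first hidden layer. The output neuron is an upper neuron.

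\begin{theorem}\label{thm:deep}
For networks of any depth with first-layer margin $\gamma$ and at most $m$ upper neurons, the optimal mistake bound $M$ satisfies
\[
A(d,\gamma)\le M\le m\,(C/\gamma)^{d/2}+Cm^2d\log(2/\gamma).
\]
In particular, $M=\Theta(1/\gamma)^{d/2}$ whenever $1\le m\le2^{O(d)}$.
\end{theorem}

The next result places no limit on the number of neurons in any layer. We say that the first layer is \emph{$s$-sparse} on a sequence if, on each instance, at most $s$ of its neurons output $+1$.

\begin{theorem}\label{thm:sparse}
Let $s\ge1$ be an integer. For networks of any depth and width whose first layer is $s$-sparse and has margin $\gamma$, the optimal mistake bound $M$ satisfies
\[
A(d,\gamma)\le M\le s^{3/\gamma^2}\left(\frac{C\log(2/\gamma)}{\gamma}\right)^{d/2}.
\]
In particular, for $s\le2^{O(\gamma^2d)}$ we have $M=(1/\gamma)^{(1/2+o(1))d}$ as $\gamma\to0$, uniformly in $d\ge1/\gamma^2$.
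\end{theorem}

We prove both theorems in Section~\ref{sec:mistakes}. The second one relies on a count of regions given in Section~\ref{sec:sparse}. These results fall short of determining $\TS(d,\gamma)$ itself. They show that an exponent larger than $1/2$ would require both exponentially many upper neurons and exponentially many first-layer neurons active on a single instance.

\subsection{Related work}

\subsubsection{Previous work on online learning of neural networks}

The closest work is \cite{DMM25}. It proves an upper bound of $\tilde O(\TS(d,\gamma)/\gamma^2)$ for all networks, and a lower bound of $\Omega(\TS(d,\gamma))$ using two hidden layers. It also gives dimension-free bounds under a multi-index assumption or a margin at every neuron. We follow its plan of first pruning the network and then aggregating experts. Online regression with ReLU networks, which has a different loss and different assumptions, is studied in \cite{DMM26}.

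\subsubsection{Related geometric results}

Totally separable packings are surveyed in \cite{BL24}. The exponent $d/2$ is familiar from the approximation of convex bodies by polytopes \cite{Dud74,BI75}. Those proofs add to a boundary point its outer normal, and so rely on all points lying on one side of each hyperplane. The corresponding coordinates $x+u$ and $x-u$ go back to Minty \cite{Min62}. We use these coordinates, but our hyperplanes may have points on both sides.

For two-sided problems, the closest result is due to Cohen, Pohoata and Zakharov \cite{CPZ24}. They consider points in the unit square, each with a line through it that is $\delta$-far from the other points, and show that there are at most $\delta^{-3/2-o(1)}$ of them. Pohoata \cite{Poh26} showed that this exponent is sharp. Finite-field versions, including ones for hyperplanes, are discussed in \cite{HPVZ26}. From \cite{CPZ24} we take the idea of localizing a point and a direction together. Their proof is Fourier-analytic and concerns $\delta\to0$ in the plane. Ours is elementary and requires the dimension to be large.

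\subsubsection{Rank and communication}

Rounding the vectors in a low-dimensional representation is a standard way to bound the rank and the communication complexity of a sign matrix; see, for example, \cite{GS21}. In our setting it gives $(C/\gamma)^d$ rectangles. Theorem~\ref{thm:structure} replaces the exponent $d$ by the optimal exponent $d/2$.

\section{Technical Overview}

\subsection{Technical overview: The structure theorem}

Write a neuron as $w(x)=\ip ux+b$. Suppose that $x$ and $u$ are each confined to a ball of radius $\sqrt h$. Up to an error $h$, the value $w(x)$ is then a function of $x$ plus a function of $w$. The corresponding block of the sign matrix is therefore simple, unless it contains a pair with $|w(x)|=O(h)$. There are about $h^{-d}$ blocks, and we must show that only about $h^{-d/2}$ of them contain such a pair.

Take a set of pairs for which $w(x)$ is close to a common value $f$. We keep the vectors $x+u$ in one ball and the vectors $x-u$ in another, with squared radii differing by exactly $4f$, and we shrink both balls in small steps. Shrinking one ball from radius $1$ to radius $\sqrt h$ retains about an $h^{d/2}$ fraction of the pairs. Paying this price for both balls would give the trivial bound.

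The main point is that at every step one of the two balls can be shrunk almost for free. Otherwise most pairs lie near both boundary spheres, and no direction is preferred. The difference between the radii then forces the hyperplane of one pair to pass within $\gamma$ of the point of another pair. The free ball may change from step to step. This is how the argument accommodates points on both sides of the hyperplanes.

\subsection{Technical overview: Sparse first layers}

Here we count regions directly. Each instance is nearly identified by a list of at most $1/\gamma^2$ neurons that it activates. By sparsity, we can pass to a subset of the instances on which distinct neurons in the same list position are never active together. Any weighted sum $v(x)$ of the listed normals is then a monotone function of $x$. We weight each position by the amount of information it carries, and pack the points $x+v(x)$.

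\section{Definitions and technical background}

\subsection{Neural networks and online learning}

We set $\sign(t)=1$ for $t\ge0$ and $\sign(t)=-1$ otherwise. A \emph{first-layer neuron} is an affine function $w(x)=\ip ux+b$ with $\|u\|=1$, and its output is $\sign\,w(x)$. We call $u$ its \emph{normal}. The neuron is \emph{active} on $x$ if $w(x)>0$, and it has \emph{margin $\gamma$} on a set $X$ if $|w(x)|\ge\gamma$ for all $x\in X$. An upper neuron outputs the sign of an arbitrary affine function of the outputs of earlier neurons. Only the first layer reads the instance.

The \emph{optimal mistake bound} of a family is the least $M$ for which some deterministic learner makes at most $M$ mistakes on every finite sequence labeled by a network satisfying the stated conditions. The learner knows $d$ and $\gamma$, and also $m$ or $s$ where relevant.

\subsection{Standard tools}

We use the following facts.
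\begin{enumerate}
\item \emph{Volume bound.} A ball of radius $R$ in $\R^d$ contains at most $(1+2R/\rho)^d$ points with pairwise distances at least $\rho$. Hence it is covered by that many balls of radius $\rho$ centered inside it.
\item \emph{Sauer's lemma} \cite{Sau72}. A family of subsets of an $n$-element set with VC dimension at most $k$ has at most $\sum_{i\le k}\binom ni$ members. This sum is at most $(n+1)^k$, and at most $(en/k)^k$ when $1\le k\le n$. Affine threshold functions on $\R^q$ have VC dimension $q+1$.
\item \emph{Halving} \cite{Lit88}. If some function in a known finite class $\cE$ is correct on the whole sequence, then the majority vote of the functions that have not yet erred makes at most $\log_2|\cE|$ mistakes.
\end{enumerate}
Since $d\ge1/\gamma^2$, factors of the form $C^{1/\gamma^2}$ and fixed powers of $d/\gamma$ are at most $C^d$. We absorb them without further comment.

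\section{The structure of the first layer}\label{sec:structure}

In this section we prove Theorem~\ref{thm:structure}. Fix $X$ and $W$ as in that theorem. For a pair $(x,w)\in X\times W$, the letter $u$ always denotes the normal of $w$. The proof rests on the following lemma.

\begin{lemma}\label{lem:main}
Let $\gamma\le h\le2$, and let $P\subset X\times W$ be a set of pairs satisfying $|w(x)|\le h$. Then there are $x_0,u_0\in\R^d$ such that at least $C^{-d}h^{d/2}|P|$ pairs in $P$ satisfy
\[
\|x-x_0\|^2+\|u-u_0\|^2\le3h .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:main}}

We first compute the price of shrinking one ball. This is the averaging argument familiar from the Elias--Bassalygo bound in coding theory.

\begin{lemma}\label{lem:ball}
Let $0<\delta\le t/2$, and let a finite multiset lie in a ball of radius $\sqrt t$ in $\R^d$. Then some ball of radius $\sqrt{t-\delta}$ contains at least a fraction
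\[
\kappa(t):=c\,(1-\delta/t)^{d/2}\,e^{-\sqrt{d\delta/t}}
\]
of the multiset.
\end{lemma}

\begin{proof}
Center the given ball at the origin. Let $\xi$ be a uniformly random unit vector, and put $\alpha=\sqrt{\delta/t}$. If $\|y\|\le\sqrt t$ and $\ip y\xi\ge\alpha\|y\|$, then
\[
\|y-\sqrt\delta\,\xi\|^2\le\|y\|^2-\frac{2\delta}{\sqrt t}\|y\|+\delta\le t-\delta .
\]
For the last inequality, the middle expression is convex in $\|y\|$, and its values at $0$ and $\sqrt t$ are $\delta$ and $t-\delta$. By averaging, it suffices to show that $\Pr[\xi_1\ge\alpha]\ge\kappa(t)$.

The density of $\xi_1$ is $c_d(1-\tau^2)^{(d-3)/2}$, where $c_d\ge c\sqrt d$. Define $\beta\in(\alpha,1)$ by $1-\beta^2=(1-\alpha^2)(1-1/d)$, so that $\beta^2\le\alpha^2+1/d$. Then
\begin{align*}
\Pr[\xi_1\ge\alpha]
&\ge\frac{c_d}{\beta}\int_\alpha^\beta\tau(1-\tau^2)^{(d-3)/2}\,d\tau\\
&=\frac{c_d\,(1-\alpha^2)^{(d-1)/2}}{(d-1)\beta}\Bigl(1-(1-1/d)^{(d-1)/2}\Bigr)
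\ge\frac{c\,(1-\alpha^2)^{d/2}}{\sqrt{1+d\alpha^2}} .
\end{align*}
Finally, $\sqrt{1+d\alpha^2}\le e^{\alpha\sqrt d}$.
\end{proof}

From now on let $\delta=\gamma^2/64$. Fix $f\in[-2,2]$, and write $f_+=\max\{f,0\}$ and $f_-=\max\{-f,0\}$. The \emph{$t$-box} with center $(x_0,u_0)$ consists of the pairs satisfying
\begin{equation}\label{eq:box}
\|\tilde x+\tilde u\|^2\le t+4f_+,\qquad
\|\tilde x-\tilde u\|^2\le t+4f_-,
\end{equation}
where $\tilde x=x-x_0$ and $\tilde u=u-u_0$. Thus a box confines $x+u$ to one ball and $x-u$ to another, and the centers of the two balls can be chosen independently. By the parallelogram law, every pair in the box satisfies
\begin{equation}\label{eq:radius}
\|\tilde x\|^2+\|\tilde u\|^2\le t+2|f| .
\end{equation}

The next lemma shrinks both balls for the price of one.

\begin{lemma}\label{lem:step}
Let $2\delta\le t\le5$. Let $Q\subset X\times W$ be a nonempty set contained in a $t$-box, and suppose that $|w(x)-f|\le\gamma/4$ for all $(x,w)\in Q$. Then some $(t-\delta)$-box contains at least $\kappa(t)|Q|/8$ pairs of $Q$.
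\end{lemma}

\begin{proof}
We claim that at least one of the following holds.
\begin{enumerate}
\item For at least $|Q|/8$ pairs, the vectors $x+u$ lie in one ball of squared radius $t+4f_+-\delta$.
\item For at least $|Q|/8$ pairs, the vectors $x-u$ lie in one ball of squared radius $t+4f_--\delta$.
\end{enumerate}
Given the claim, we keep these pairs and apply Lemma~\ref{lem:ball} to the other vector. Its ball has squared radius at least $t$ and $\kappa$ is increasing, so the lemma follows.

Suppose that both statements fail. We draw two consequences.

First, consider the smaller balls with the original centers. For more than $3/4$ of the pairs, both inequalities in \eqref{eq:box} are within $\delta$ of equality. Since $4\ip{\tilde x}{\tilde u}=\|\tilde x+\tilde u\|^2-\|\tilde x-\tilde u\|^2$, these pairs satisfy
\begin{equation}\label{eq:corr}
|\ip{\tilde x}{\tilde u}-f|\le\delta/4 .
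\end{equation}

Second, fix a unit vector $\xi$. Any vector $y$ with $\ip y\xi\ge\sqrt\delta$ satisfies $\|y-\sqrt\delta\,\xi\|^2\le\|y\|^2-\delta$. Hence each of the four inequalities
\[
\pm\ip{\tilde x+\tilde u}{\xi}\ge\sqrt\delta,\qquad
\pm\ip{\tilde x-\tilde u}{\xi}\ge\sqrt\delta
\]
holds for fewer than $|Q|/8$ pairs. The vector $\tilde x$ is the average of $\tilde x+\tilde u$ and $\tilde x-\tilde u$. So for every fixed $v\in\R^d$, more than half of the pairs satisfy
\begin{equation}\label{eq:flat}
|\ip{\tilde x}{v}|\le\sqrt\delta\,\|v\| .
\end{equation}

By \eqref{eq:radius} we have $\|\tilde u\|\le3$ on $Q$, and therefore $\|u_0\|\le4$. Choose $(x,w)\in Q$ that satisfies \eqref{eq:corr}, and also \eqref{eq:flat} with $v=u_0$. Let $u$ be its normal. Then choose $(x',w')\in Q$ that satisfies \eqref{eq:flat} with $v=u$. Expanding $w(x')=w(x)+\ip u{x'-x}$ gives
\[
w(x')=\bigl(w(x)-f\bigr)+\bigl(f-\ip{\tilde x}{\tilde u}\bigr)-\ip{\tilde x}{u_0}+\ip{x'-x_0}{u}.
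\]
Consequently,
\[
|w(x')|\le\frac\gamma4+\frac\delta4+4\sqrt\delta+\sqrt\delta
=\frac{7\gamma}8+\frac{\gamma^2}{256}<\gamma .
\]
This contradicts the margin of $w$ on $X$, and proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Assume that $P$ is nonempty. Cut $[-h,h]$ into at most $9/\gamma$ intervals of length at most $\gamma/2$. One of them contains $w(x)$ for at least $\gamma|P|/9$ pairs. Keep these pairs, and let $f$ be the midpoint of that interval.

Put $t_j=h+j\delta$, and let $J$ be the least index with $t_J\ge4$. Then $t_J\le5$ and $J\le257/\gamma^2\le257d$. Since $\|x\pm u\|\le2$, all pairs lie in the $t_J$-box centered at the origin. Apply Lemma~\ref{lem:step} successively with $t=t_J,\dots,t_1$. We obtain an $h$-box that contains at least the following fraction of $P$:
\[
\frac\gamma9\prod_{j=1}^J\frac c8\left(\frac{t_{j-1}}{t_j}\right)^{d/2}e^{-\sqrt{d\delta/t_j}}
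\;\ge\;\frac\gamma9\left(\frac c8\right)^J\left(\frac h5\right)^{d/2}e^{-2\sqrt{dJ}}
\;\ge\;C^{-d}h^{d/2}.
\]
Here we used $t_j\ge j\delta$ and $\sum_{j\le J}j^{-1/2}\le2\sqrt J$. The conclusion follows from \eqref{eq:radius} and $|f|\le h$.
\end{proof}

\subsection{Partitioning the matrix}

For $k\ge1$, put $\rho_k=2^{1-k}$ and $h_k=2\rho_k^2$. Let $K$ be the least index with $h_K<\gamma$. Then $\gamma\le h_k\le2$ for $1\le k<K$, and $2^K\le C/\sqrt\gamma$.

For $1\le k\le K$, let $N_k$ be a maximal $2^{-k}$-separated subset of $B$. For $y\in B$, let $\pi_K(y)$ be a point of $N_K$ nearest to $y$. For $k<K$, let $\pi_k(y)$ be a point of $N_k$ nearest to $\pi_{k+1}(y)$. Ties are broken by a fixed rule. Summing a geometric series gives $\|y-\pi_k(y)\|\le\rho_k$.

A \emph{block of level $k$} is a rectangle of the form
\[
\{x\in X:\pi_k(x)=\bar x\}\times\{w\in W:\pi_k(u)=\bar u\},
\qquad \bar x,\bar u\in N_k .
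\]
The blocks of each level partition $X\times W$. By the volume bound, there are at most $25^d$ blocks of level $1$, and each block of level $k<K$ is the union of at most $25^d$ blocks of level $k+1$. Call a block of level $k$ \emph{tight} if it contains a pair with $|w(x)|\le h_k$. No block of level $K$ is tight.

\begin{lemma}\label{lem:tight}
For $1\le k<K$, at most $(C/\gamma)^{d/2}$ blocks of level $k$ are tight.
\end{lemma}

\begin{proof}
Form $P$ by choosing one pair with $|w(x)|\le h_k$ from each tight block, and apply Lemma~\ref{lem:main}. We have $\sqrt{3h_k}\le5\cdot2^{-k}$. So for at least $C^{-d}h_k^{d/2}|P|$ of the blocks, the centers $\bar x$ and $\bar u$ are within $7\cdot2^{-k}$ of $x_0$ and $u_0$, respectively. By the volume bound there are at most $15^{2d}$ such blocks. Since $h_k\ge\gamma$, we obtain $|P|\le(C/\gamma)^{d/2}$.
\end{proof}

\begin{lemma}\label{lem:loose}
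A block of level $k$ that is not tight can be partitioned into at most $2^{k+1}$ monochromatic rectangles.
\end{lemma}

\begin{proof}
On the block, $\ip{\bar u}x$ ranges over an interval of length at most $2\rho_k$. Cut it into $2^k$ intervals of length at most $\rho_k^2$, and group the rows accordingly. For $x,x'$ in the same group and any column $w$ of the block,
\[
|w(x)-w(x')|\le|\ip{\bar u}{x-x'}|+\|u-\bar u\|\,\|x-x'\|\le3\rho_k^2<2h_k .
\]
Both $|w(x)|$ and $|w(x')|$ exceed $h_k$, so the two signs agree. The rows of a group are thus identical within the block. Splitting the columns by sign gives two rectangles for each group.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Start with the blocks of level $1$, and repeatedly replace each tight block by its blocks of the next level. By Lemma~\ref{lem:tight}, this ends with a partition into at most $25^d\bigl(1+K(C/\gamma)^{d/2}\bigr)$ blocks, none of which is tight. Lemma~\ref{lem:loose} splits each of them into at most $C/\sqrt\gamma$ monochromatic rectangles. The total is at most $(C/\gamma)^{d/2}$. The matrix is a signed sum of the indicator matrices of these rectangles, which gives the rank bound.
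\end{proof}

\section{Sparse first layers}\label{sec:sparse}

In this section we bound the number of regions occupied by the instances when the first layer is sparse.

\begin{proposition}\label{prop:regions}
Let $X\subset B$ be finite, and let $W$ be a finite set of first-layer neurons with margin $\gamma$ on $X$. Suppose that at most $s$ neurons are active on each point, and that different points have different sets of active neurons. Then
\[
|X|\le s^{3/\gamma^2}\left(\frac{C\log(2/\gamma)}\gamma\right)^{d/2}.
\]
\end{proposition}

Fix such $X$ and $W$, with $X$ nonempty, and put $k=\lfloor1/\gamma^2\rfloor$. Note that $1/\gamma\le k\le d$. The first lemma is a variant of the perceptron argument \cite{Nov62}.

\begin{lemma}\label{lem:lists}
One can assign to each $x\in X$ a list of at most $k$ distinct neurons active on $x$, so that each list is assigned to at most $(2es)^k$ points.
\end{lemma}

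\begin{proof}
Fix $x$ and start with $Y_0=X$. Given $Y_j$, let $y_j$ be the point of least norm in its convex hull. If some neuron $w$ that is active on $x$ has $w(y_j)\le0$, append it to the list and put $Y_{j+1}=\{z\in Y_j:w(z)>0\}$. Otherwise stop. The point $x$ belongs to every $Y_j$. A listed neuron is positive at all later $y_j$, so it is never listed again.

In each step $w(y_{j+1})\ge\gamma$, so $\|y_{j+1}-y_j\|\ge\gamma$. Since $y_j$ has least norm in a convex set containing $y_{j+1}$,
\[
\|y_{j+1}\|^2\ge\|y_j\|^2+\|y_{j+1}-y_j\|^2\ge\|y_j\|^2+\gamma^2 .
\]
Hence there are at most $k$ steps.

The list determines the final point $y$, and every neuron active on $x$ is positive at $y$. Write $y$ as the mean of a distribution on $X$. Suppose that $w(y)>0$, and let $p$ be the probability that $w$ is active under this distribution. If $p<1$, then $w\le2-\gamma$ on $B$, and so
\[
0<w(y)\le p(2-\gamma)-(1-p)\gamma=2p-\gamma .
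\]
Thus $p>\gamma/2$ in all cases. The sum of these probabilities over all neurons is at most $s$. Therefore at most $2s/\gamma\le2sk$ neurons are positive at $y$.

It remains to apply Sauer's lemma to these neurons. Suppose that neurons $w_1,\dots,w_n$, with normals $u_1,\dots,u_n$, are shattered by the active sets. For each $\sigma\in\{\pm1\}^n$, choose $x_\sigma\in X$ with $\sigma_iw_i(x_\sigma)\ge\gamma$ for all $i$. Sum over $i$ and average over $\sigma$. The biases cancel, and we obtain
\[
n\gamma\le\mathbb E_\sigma\Bigl\|\sum_i\sigma_iu_i\Bigr\|\le\sqrt n .
\]
So the VC dimension is at most $k$, and at most $(2es)^k$ active sets are compatible with $y$.
\end{proof}

Write $w_j^x$ for the $j$th neuron in the list of $x$, and $u_j^x$ for its normal. The next lemma uses color-coding \cite{AYZ95}.

\begin{lemma}\label{lem:color}
There is a set $X'\subset X$ with $|X'|\ge C^{-k}s^{-3k}|X|$ whose points have distinct lists of a common length $\ell$, such that for all $x,x'\in X'$ and $1\le j\le\ell$,
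\begin{equation}\label{eq:monotone}
w_j^x\ne w_j^{x'}\quad\Longrightarrow\quad\ip{u_j^x-u_j^{x'}}{x-x'}\ge4\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Keep one point for each list, and then keep only the most common length $\ell$. This loses a factor of at most $(k+1)(2es)^k$. If $\ell=0$ we are done, so assume $1\le\ell\le\min\{k,s\}$.

Color the neurons independently. A neuron receives each color in $\{1,\dots,\ell\}$ with probability $1/(2s\ell)$, and is left uncolored otherwise. Say that $x$ \emph{survives} if $w_j^x$ has color $j$ for every $j$, and all other neurons active on $x$ are uncolored. This has probability at least
\[
(2s\ell)^{-\ell}\Bigl(1-\frac1{2s}\Bigr)^s\ge\frac12(2s^2)^{-k}.
\]
Fix a coloring under which at least this fraction survives, and let $X'$ be the set of survivors.

A survivor activates exactly one neuron of color $j$. If $w_j^x\ne w_j^{x'}$, then $w_j^x$ is active on $x$ and inactive on $x'$, so $\ip{u_j^x}{x-x'}\ge2\gamma$. Exchanging $x$ and $x'$ and adding gives \eqref{eq:monotone}.
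\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regions}]
Take $X'$ and $\ell$ from Lemma~\ref{lem:color}. It suffices to prove $|X'|\le(C\log(2/\gamma)/\gamma)^{d/2}$, and we may assume $\ell\ge1$. The points of $X$ are $2\gamma$-separated, so the volume bound gives $\ln|X'|\le H:=d\ln(2/\gamma)$.

\emph{Choosing the weights.} Among the points of $X'$ whose lists agree with that of $x$ in the first $j-1$ positions, let $p_j(x)$ be the fraction that also agree in position $j$. The lists are distinct, so $\prod_jp_j(x)=1/|X'|$. Round $\ln(1/p_j(x))$ up to a multiple $a_j(x)$ of $H/\ell$. Then $\sum_ja_j(x)\le2H$, so the vector $(a_j(x))_j$ takes at most $\binom{3\ell}{\ell}\le8^k$ values. Let $(a_j)_j$ be the most common value, and let $X''\subset X'$ be the set where it is attained. Among the lists of $X''$, each prefix of length $j-1$ has at most $e^{a_j}$ extensions by one neuron.

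\emph{Packing.} For $x\in X''$, define
\[
v(x)=\frac1{2H}\sum_{j=1}^{\ell}a_ju_j^x,\qquad z(x)=x+v(x).
\]
Then $\|z(x)\|\le2$. Let $D(x,x')$ be the set of positions in which the lists of $x$ and $x'$ differ. By \eqref{eq:monotone},
\begin{equation}\label{eq:minty}
\|z(x)-z(x')\|^2\ge4\ip{x-x'}{v(x)-v(x')}\ge\frac{8\gamma}H\sum_{j\in D(x,x')}a_j .
\end{equation}
Put $\rho=\sqrt{\gamma/\ln(2/\gamma)}\le1$, and cover the ball of radius $2$ by at most $(5/\rho)^d$ balls of radius $\rho$. If $z(x)$ and $z(x')$ lie in the same small ball, then \eqref{eq:minty} gives $\sum_{j\in D(x,x')}a_j\le d/2$.

Fix $x$. There are at most $2^k$ possibilities for $D=D(x,x')$. Given $D$, we can build the list of $x'$ from left to right in at most $\prod_{j\in D}e^{a_j}\le e^{d/2}$ ways. Each small ball therefore accounts for at most $2^ke^{d/2}$ points. Altogether,
\[
|X'|\le8^k\cdot2^ke^{d/2}\,(5/\rho)^d ,
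\]
which is the required bound because $k\le d$.
\end{proof}

\section{Mistake bounds}\label{sec:mistakes}

\subsection{Lower bound}

All our lower bounds use the classical greedy spherical code \cite{Sha59}.

\begin{lemma}\label{lem:code}
There are $n\ge A(d,\gamma)$ points $x_1,\dots,x_n\in B$ and first-layer neurons $w_1,\dots,w_n$ such that $w_i(x_i)=\gamma$, while $w_i(0)\le-\gamma$ and $w_i(x_j)\le-\gamma$ for $j\ne i$. Every learner can be forced to make $n$ mistakes by a network with one hidden layer that is $1$-sparse and has margin $\gamma$.
\end{lemma}

\begin{proof}
Take a maximal set of unit vectors with pairwise inner products at most $1-2\gamma$. The caps of angular radius $\theta=\arccos(1-2\gamma)\le\pi/2$ around them cover the sphere. The normalized measure of each cap is
\[
\frac{\int_0^\theta\sin^{d-2}\varphi\,d\varphi}{2\int_0^{\pi/2}\sin^{d-2}\psi\,d\psi}\le\frac12\sin^{d-1}\theta .
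\]
The inequality follows by substituting $\sin\varphi=\sin\theta\sin\psi$, for which $d\varphi/d\psi\le\sin\theta$. Since $\sin^2\theta=4\gamma(1-\gamma)$, we get $n\ge A(d,\gamma)$.

The neurons $w_i(x)=\ip{x_i}x-(1-\gamma)$ have the stated values. For any labels $y_1,\dots,y_n\in\{\pm1\}$, the network
\[
x\mapsto\sign\Bigl(\sum_iy_i\bigl(1+\sign\,w_i(x)\bigr)\Bigr)
\]
outputs $y_i$ on $x_i$. The adversary can therefore present the points in order and contradict every prediction.
\end{proof}

\subsection{Pruning}

\begin{proof}[Proof of Corollary~\ref{cor:pruning}]
Apply Theorem~\ref{thm:structure} to the instances of $S$ and the first layer. Keep a set of neurons whose columns form a basis of the column space. On $S$, the output of each deleted neuron is a linear combination of the outputs of the kept neurons. Substitute these combinations into the upper neurons.

For the converse, use the neurons of Lemma~\ref{lem:code} on the sequence $0,x_1,\dots,x_n$. Let the network output $+1$ exactly when some neuron is active. If $w_i$ is deleted, the first layer has the same output on $0$ and on $x_i$, although their labels differ.
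\end{proof}

\subsection{Upper bounds}

We run the halving algorithm on finite classes obtained by rounding. We may assume that each first-layer bias lies in $[-2,2]$, since clipping it to this interval preserves the outputs on $B$ and the margin condition.

Let $Z\subset B$ be a $\gamma/4$-net of size at most $(9/\gamma)^d$, and let $\pi(x)$ be a point of $Z$ nearest to $x$. Let $\cH$ be the set of affine functions with linear part in $Z$ and constant term in a $\gamma/4$-net of $[-2,2]$. We can arrange that $|\cH|\le(9/\gamma)^{d+1}$. For each first-layer neuron $w$ there is $\hat w\in\cH$ with $|\hat w(\pi(x))-w(x)|\le3\gamma/4$ on $B$. By the margin assumption,
\begin{equation}\label{eq:round}
\sign\,\hat w(\pi(x))=\sign\,w(x)\qquad\text{for every instance $x$ of the sequence.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
The lower bound is Lemma~\ref{lem:code}. For the upper bound, let $g$ be the integer part of the bound in Corollary~\ref{cor:pruning}. Let $\cE$ consist of the functions $\Psi\circ\pi$, where $\Psi$ is computed on $Z$ by a network with $g$ first-layer functions from $\cH$ and $m$ upper neurons. By Corollary~\ref{cor:pruning} and \eqref{eq:round}, some member of $\cE$ is correct on the whole sequence. Smaller networks are padded with unused neurons.

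There are at most $|\cH|^g$ choices for the first layer. Process the upper neurons in topological order. Each is a threshold function of at most $g+m-1$ functions on $Z$ that have already been fixed. By Sauer's lemma it has at most $(|Z|+1)^{g+m}$ possible behaviors on $Z$. Hence
\[
\log_2|\cE|\le g\log_2|\cH|+m(g+m)\log_2(|Z|+1)\le Cm(g+m)\,d\log(2/\gamma).
\]
Halving gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
This is the case $m=1$ of Theorem~\ref{thm:deep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The lower bound is again Lemma~\ref{lem:code}. Let $N$ be the integer part of the bound in Proposition~\ref{prop:regions}. The first layer produces at most $N$ different output vectors on the sequence, and each of them determines the label. Some set of at most $N$ neurons already distinguishes these vectors. Indeed, as long as two vectors are not distinguished, we can add a neuron that increases the number of classes.

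An expert is specified by $N$ functions $\hat w_i\in\cH$ and $N$ labeled points $(z_j,y_j)\in Z\times\{\pm1\}$, with repetitions allowed. On input $x$, it looks for the first $j$ such that $\sign\,\hat w_i(z_j)=\sign\,\hat w_i(\pi(x))$ for all $i$. It predicts $y_j$ if there is such a $j$, and $+1$ otherwise.

Round the distinguishing neurons, and round one instance for each output vector. By \eqref{eq:round}, this yields an expert that is correct on the whole sequence. There are at most $(2|\cH||Z|)^N$ experts, so halving makes at most $CNd\log(2/\gamma)$ mistakes.
\end{proof}

\section{Open questions and future work}

\subsection{Open questions}

\paragraph{Unrestricted networks.}
Is $\TS(d,\gamma)=\Theta(1/\gamma)^{d/2}$ for $d\ge1/\gamma^2$? Lemma~\ref{lem:code} gives the lower bound. Theorem~\ref{thm:structure} bounds the rank of the first-layer matrix, whereas $\TS(d,\gamma)$ counts its distinct rows. Our count of rows in Proposition~\ref{prop:regions} needs sparsity.

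\paragraph{The logarithm in the sparse case.}
Can the factor $\log(2/\gamma)$ be removed from Theorem~\ref{thm:sparse}?

\subsection{Future work}

\paragraph{Running time.}
Our learners use time exponential in their mistake bounds. It would be useful to achieve $(C/\gamma)^{d/2}$ mistakes for one hidden layer with time $(1/\gamma)^{O(d)}$ per round.

\end{document}
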